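# T-Minimal Entailment up to Logical Equivalence in a Rational Extension of SROEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** T-minimal entailment, proposed by Giordano and Theseider Dupré for the description logic SROEL(⊓,×) with a typicality operator **T**, minimizes the ranks of the concepts that are written under **T**. Adding a tautology **T**(C) ⊑ C can therefore retract a conclusion. We ask which instance queries are *robust*, that is, remain entailed whatever tautologies are added. For EL⊥ with role inclusions and chains, we characterize them by the T-complete models that minimize the ranks of all concepts at once. Deciding robustness is ExpTime-complete for EL⊥ with typicality, and refuting it may take a tautology of doubly exponential size. It is 2ExpTime-complete when regular role chains are added. For the full logic, whose role chains need not be regular, it is undecidable (Π⁰₁-complete), and so is deciding whether all equivalent knowledge bases entail a query. The lower bounds need only four typicality concepts.

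## 1 Introduction

Ranked interpretations (Lehmann and Magidor 1992) are a common basis for defeasible reasoning in description logics. Each domain element has a rank, and the concept **T**(C) denotes the instances of C of least rank. Since entailment over all ranked models is weak, one usually keeps only the models whose ranks are as low as possible. For ALC with inclusions **T**(C) ⊑ D, minimal canonical models characterize the rational closure (Giordano et al. 2015).

Giordano and Theseider Dupré (2016) allow **T** on both sides of inclusions in SROEL(⊓,×), the logic underlying OWL EL (Krötzsch 2010). As canonical models may not exist there, they introduce *T-minimal* models. In these, the satisfiable concepts occurring under **T** in the knowledge base (KB) or in the query are non-empty, and their ranks are minimized. They place instance checking at the second level of the polynomial hierarchy and compute it with Answer Set Programming.

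Under this semantics an occurrence of **T**(C) has two effects: it contributes to an axiom, and it selects C for minimization. Two KBs with the same models may thus have different consequences. In this paper we ask which T-minimal consequences are independent of this choice of wording, and whether they can be recognized. We consider instance queries, and call one *robust* if it is still entailed after any redundant axioms are added, and *invariant* if every equivalent KB entails it.

For EL⊥ with role inclusions and chains, we show that robustness amounts to minimizing the ranks of all concepts. It coincides with invariance when the satisfiable concepts under **T** are non-empty in every model. In the same fragment, all T-minimal consequences are robust if **T** does not occur on the right of inclusions.

We then determine the cost of robustness. It is ExpTime-complete for EL⊥ with typicality, 2ExpTime-complete with regular role chains, and undecidable with arbitrary ones. Hence, although T-minimal entailment in SROEL(⊓,×) is decidable, no algorithm can tell whether one of its conclusions depends on how the KB was written.

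## 2 Typicality and T-minimal entailment

We recall the logic of Giordano and Theseider Dupré (2016), written here SROELᴿT. *Concepts* C and *extended concepts* E are given by

C := A | ⊤ | ⊥ | C ⊓ C | ∃R.C | ∃R.Self | {a}

E := C | **T**(C) | E ⊓ E | ∃R.E

A KB has three finite parts:

- a TBox of inclusions between extended concepts;
- an ABox of assertions E(a) and R(a,b);
- an RBox of axioms R ⊑ S, R₁∘R₂ ⊑ S, role conjunctions and concept products, restricted as in (Krötzsch 2010).

These restrictions do not include regularity. A *query* Q is always an assertion E(a).

The fragment EL⁺⊥T omits nominals, Self, role conjunctions and concept products. The fragment EL⊥T also has an empty RBox. An EL⁺⊥T RBox is *regular* if there is a strict order ≺ on role names such that R ≺ S for each axiom R ⊑ S, and R₁, R₂ ⪯ S for each axiom R₁∘R₂ ⊑ S.

A *ranked interpretation* M is a classical interpretation with a function k_M from its domain to ℕ that takes the value 0. The rank k_M(C) of a concept is the least rank of its instances, or ∞ if it has none. The extension of **T**(C) consists of the instances of C of rank k_M(C). Axioms are satisfied as usual, and two KBs are *equivalent* if they have the same ranked models.

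Let Θ(K,Q) be the set of concepts C such that **T**(C) occurs in K or Q. Let 𝒯(K,Q) consist of those members of Θ(K,Q) that are non-empty in some model of K.

**Definition 1** (Giordano and Theseider Dupré 2016). A model M of K is *T-complete* if every concept in 𝒯(K,Q) is non-empty in M. A T-complete model M is *T-minimal* if no T-complete model M′ has k_M′(C) ≤ k_M(C) for all C ∈ 𝒯(K,Q), with some inequality strict. We write K ⊨_Tmin Q if all T-minimal models satisfy Q.

We allow gaps between ranks. This does not affect entailment, since closing the gaps changes no extension and raises no rank. Transfinite ranks are unnecessary by the Small Rank theorem of the same paper, which we use in the following form.

**Lemma 1.** Let Θ be a set of n concepts. In any ranked interpretation, the ranks can be replaced by ranks in {0,…,n} without raising any of them and without changing the extension of **T**(C) for any C ∈ Θ.

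## 3 Robust and invariant consequences

For a finite set Γ of concepts, let K[Γ] be K together with the tautologies **T**(C) ⊑ C for C ∈ Γ. The next example is adapted from the running example of Giordano and Theseider Dupré (2016).

**Example 1.** Let K consist of the assertion (Friend ⊓ Italian)(mario) and the inclusions

**T**(Italian) ⊑ Dark,  Dark ⊓ Blond ⊑ ⊥,  Friend ⊑ **T**(Student).

Both Italian and Student can have rank 0, so they do in all T-minimal models. Mario is a typical student, hence of rank 0, hence a typical Italian. Thus K ⊨_Tmin Dark(mario).

Now let W = Friend ⊓ Italian ⊓ Blond. An instance of W is a typical student and an atypical Italian, so it forces k(Italian) < k(Student) = k(W). Consider the model with a dark Italian of rank 0 and with Mario, an instance of W and of Student, at rank 1. It is T-minimal for K[{W}], which therefore does not entail Dark(mario).

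**Definition 2.** Let K and Q belong to one of the languages above.

- Q is a *robust consequence* of K if K′ ⊨_Tmin Q for every KB K′ ⊇ K of that language that is equivalent to K.
- Q is an *invariant consequence* of K if K′ ⊨_Tmin Q for every KB K′ of that language that is equivalent to K.

Invariant consequences are robust, and robust consequences are T-minimally entailed. Invariant consequence is the largest part of ⊨_Tmin that does not distinguish equivalent KBs.

Entailment from K′ depends only on the models of K′ and on Θ(K′,Q). Hence Q is robust if and only if K[Γ] ⊨_Tmin Q for every finite Γ. We do not assume that KBs are normalized, since normalization adds names and does not preserve equivalence.

To describe robust consequences semantically, we minimize all concepts of the language.

**Definition 3.** A model M of K is *globally minimal* if no model M′ of K has k_M′(C) ≤ k_M(C) for every concept C, with some inequality strict. The pair (K,Q) is *inhabited* if every model of K is T-complete.

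## 4 Models as profiles

Global minimality compares infinitely many ranks. We show that in EL⁺⊥T only finitely many rank functions need to be compared. The proofs of this section, and of Lemma 1, are in Appendix A.

Fix K and Q, and let Θ = Θ(K,Q) and n = |Θ|. A *profile* is a map κ: Θ → {0,…,n,∞}. A model M *has profile* κ if k_M agrees with κ on Θ. A profile is *admissible* if some T-complete model of K has it.

Once the profile is fixed, typicality becomes classical. We reserve concept names B₀,…,B_{n+1}, which are not available to KBs, queries or tautologies. For i ≤ n, the name B_i stands for "rank at most i". The translation (·)^κ replaces **T**(C) by C ⊓ B_{κ(C)}, or by ⊥ if κ(C) = ∞.

Let O_κ consist of the translated TBox, the RBox, and the inclusions

- B_i ⊑ B_{i+1} for i ≤ n, and ⊤ ⊑ B_{n+1};
- C ⊓ B_{κ(C)−1} ⊑ ⊥ for C ∈ Θ with 0 < κ(C) < ∞;
- C ⊑ ⊥ for C ∈ Θ with κ(C) = ∞.

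Let K_κ consist of O_κ, the translated ABox, the assertion B₀(w), and the assertions (C ⊓ B_{κ(C)})(w_C) for κ(C) < ∞. The individuals w and w_C are fresh.

**Proposition 1.** For K and Q in SROELᴿT, the KB K has a model with profile κ if and only if K_κ is consistent. It has one that falsifies Q if and only if K_κ does not classically entail Q^κ.

For an arbitrary concept D, define

ρ_κ(D) = min { i ≤ n+1 : D ⊓ B_i is satisfiable with respect to O_κ },

with min ∅ = ∞. In EL⁺⊥T these least ranks can all be attained in a single model.

**Proposition 2.** Let K and Q be in EL⁺⊥T, and let M be a model of K with profile κ. Then k_M(D) ≥ ρ_κ(D) for every concept D of the fragment. Moreover, some model M* of K with profile κ has k_{M*} = ρ_κ on all these concepts and agrees with M on Q.

We say that κ′ *dominates* κ if κ′ ≠ κ and ρ_κ′(D) ≤ ρ_κ(D) for every concept D.

**Theorem 1.** For K and Q in EL⁺⊥T, the following are equivalent.

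(a) Q is not a robust consequence of K.

(b) Some model of K falsifying Q has an admissible profile that no admissible profile dominates.

(c) Some T-complete, globally minimal model of K falsifies Q.

Let K⁺ be K together with an assertion C(a_C), with a_C fresh, for each C ∈ 𝒯(K,Q). This KB states explicitly what T-completeness assumes.

**Corollary 1.** Let K and Q be in EL⁺⊥T. If (K,Q) is inhabited, then Q is robust if and only if it is invariant, if and only if it holds in all globally minimal models of K. In general, Q is a robust consequence of K if and only if it is an invariant consequence of K⁺.

The inclusion Friend ⊑ **T**(Student) was essential to Example 1.

**Corollary 2.** Let K and Q be in EL⁺⊥T, and suppose that **T** does not occur on the right of any TBox inclusion. Then Q is robust if and only if K ⊨_Tmin Q.

## 5 Computing robust consequences

Consistency and instance checking in SROEL(⊓,×) take polynomial time (Krötzsch 2010). By Proposition 1 and Theorem 1, the remaining task in EL⁺⊥T is to decide domination. This leads to the following upper bounds, proved in Appendix B.

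**Theorem 2.**

(a) Robust consequence is in ExpTime for EL⊥T, and in 2ExpTime for EL⁺⊥T with regular RBoxes.

(b) Robust and invariant consequence are in Π⁰₁ for EL⁺⊥T and for SROELᴿT.

(c) In EL⁺⊥T, fix the TBox, the RBox (regular or not), the extended concept of the query, and a finite set of concepts allowed under **T** in the ABox. Then robust consequence is decidable in time polynomial in the ABox.

For the lower bounds we build a KB with two competing profiles. The lower one makes the query true, and also activates a set of axioms that rule out certain trees. The higher one becomes T-minimal as soon as a tautology mentions such a tree that is consistent with the rest of the KB. The trees can encode accepting computations of an alternating machine, or words missing from a context-free language. The details are in Appendix C.

**Theorem 3.** Robust and invariant consequence are both

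(a) ExpTime-hard for EL⊥T;

(b) 2ExpTime-hard for EL⁺⊥T with regular RBoxes;

(c) Π⁰₁-hard for EL⁺⊥T.

This holds even for inhabited pairs (K,Q) with |Θ(K,Q)| = 4 and K ⊨_Tmin Q. It also holds if the KBs K′ of Definition 2 range over all of SROELᴿT.

Together with Corollary 1, we obtain the following classification.

| Language | Robust consequence | Invariant consequence |
|---|---|---|
| EL⊥T | ExpTime-complete | ExpTime-complete for inhabited pairs |
| EL⁺⊥T, regular RBox | 2ExpTime-complete | 2ExpTime-complete for inhabited pairs |
| EL⁺⊥T and SROELᴿT | Π⁰₁-complete | Π⁰₁-complete |

With four typicality concepts there are constantly many profiles, so T-minimal entailment itself is polynomial on the instances of Theorem 3. Even without role chains, a conclusion can withstand all tautologies of moderate size and still fail to be robust.

**Theorem 4.** In EL⊥T, if Q is not a robust consequence of K, then K[Γ] ⊭_Tmin Q for some Γ of size at most doubly exponential in the size of K and Q. Conversely, there are a query Q and EL⊥T KBs K_j, of size polynomial in j, with two properties:

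- Q is not a robust consequence of K_j;
- K_j[Γ] ⊨_Tmin Q whenever Γ consists of EL⊥ concepts with fewer than 2^(2^j) existential restrictions each.

## 6 Conclusions and Related Work

We have studied the T-minimal consequences that do not depend on redundant axioms. In EL⁺⊥T they have a simple semantics and polynomial data complexity, but they are much harder to recognize than T-minimal consequences. Already in EL⊥T, they admit no polynomial reduction to cautious reasoning over ground disjunctive programs unless ExpTime = Π₂ᴾ. In SROELᴿT they cannot even be recursively enumerated.

The semantics and the Small Rank theorem are due to Giordano and Theseider Dupré (2016). Their later paper (2018) treats rational entailment, minimal canonical models and the rational closure of KBs with **T** only on the left of inclusions. Rational closure is tractable in nominal safe ELO⊥ (Casini et al. 2019) and in DL-Lite (Casini and Straccia 2026). Bonatti (2019) refines it for logics whose models are not closed under disjoint union. We are not aware of earlier work on deciding whether a T-minimal consequence survives an equivalent reformulation.

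Global minimality is the analogue, for concepts, of the pointwise order behind PT-entailment in Propositional Typicality Logic (Booth et al. 2019). The union used for Proposition 2 adapts the ranked unions of Britz et al. (2019). Since **T** may occur on the right of inclusions, we have to fix the profile before taking the union.

Domination is a form of ontology comparison. Lutz and Wolter (2010) proved that inseparability of EL TBoxes is ExpTime-complete, with doubly exponential witnesses, and our computation of pairs of types follows their method. Encoding grammars by role chains is known from conjunctive query answering (Krötzsch et al. 2007; Rosati 2007). Generating computation trees by recursive rules, and detecting their errors by short non-recursive ones, comes from Datalog containment (Chaudhuri and Vardi 1997). Our reduction adds a way to express such a comparison within one KB. It remains correct against all equivalent reformulations, with no restriction on their signature.

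Two cases remain open. One is the decidability of robustness with nominals or concept products and regular role chains, where the disjoint union argument fails. The other is the decidability of invariance for pairs that are not inhabited, in the first two rows of the table.

## Appendix A. Proofs for Sections 2 and 4

*Proof of Lemma 1.* Give x as its new rank the number of distinct values k_M(C), for C ∈ Θ, that are smaller than k_M(x). This number is at most n and at most k_M(x). It depends monotonically on k_M(x), and it strictly increases when k_M(x) passes from k_M(C) to a larger value. So the instances of C of least rank stay the same. ∎

*Proof of Proposition 1.* Given a model M of K with profile κ, interpret B_i as {x : k_M(x) ≤ i} for i ≤ n, and B_{n+1} as the whole domain. Interpret w as an element of rank 0 and w_C as a typical C. Then **T**(C) and its translation have the same extension for every C ∈ Θ, and we obtain a model of K_κ.

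Conversely, in a model of K_κ, give x the rank min{i : x ∈ B_i}. Rank 0 is taken because of B₀(w). The added inclusions and assertions say that each C ∈ Θ has rank κ(C). Again **T**(C) and its translation coincide, so we obtain a model of K with profile κ.

In both directions, Q holds exactly when Q^κ does. ∎

*Proof of Proposition 2.* Let J be the model of K_κ obtained from M. If k_M(D) = i is finite, then D ⊓ B_{min(i,n+1)} is non-empty in J, so ρ_κ(D) ≤ i.

For each D with ρ_κ(D) finite, choose a model of O_κ in which D ⊓ B_{ρ_κ(D)} is non-empty. Take the disjoint union of J and all these models, interpreting individuals in J. Membership in an EL⊥ concept depends only on an element's own component, and role inclusions and chains are preserved. The union is therefore a model of K_κ that agrees with J on Q^κ.

The corresponding ranked model M* has profile κ and satisfies k_{M*} ≤ ρ_κ. Equality follows from the first claim. ∎

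In particular, ρ_κ agrees with κ on Θ whenever κ is admissible. We also use the following observation.

(∗) If κ is admissible and M is a model of K with k_M ≤ κ on Θ, then M has an admissible profile.

Indeed, the satisfiable members of Θ have rank at most n in M, and the others have rank ∞.

*Proof of Theorem 1.* (a) ⇒ (b). Let K′ ⊇ K be equivalent to K, and let M be a T-minimal model of K′ falsifying Q. Lemma 1, applied to Θ, gives a model of K, and thus of K′, with no larger concept ranks. By minimality the two models have the same ranks on 𝒯(K′,Q) ⊇ 𝒯(K,Q). So M has a profile κ, and κ is admissible.

Suppose that an admissible κ′ dominates κ. Proposition 2 gives a model of K, and thus of K′, with concept ranks ρ_κ′ ≤ ρ_κ ≤ k_M. This model is T-complete for K′. Since κ′ ≠ κ, some inequality is strict on 𝒯(K,Q). This contradicts the minimality of M.

(b) ⇒ (c). Let κ be the profile in (b). By Proposition 2, some T-complete model M* with concept ranks ρ_κ falsifies Q. Let M′ be a model with k_M′ ≤ ρ_κ on all concepts. By (∗) it has an admissible profile κ′, and ρ_κ′ ≤ k_M′ ≤ ρ_κ. As κ is not dominated, κ′ = κ, and hence k_M′ = ρ_κ. So M* is globally minimal.

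(c) ⇒ (a). Let M be as in (c). By Lemma 1 and global minimality it has a profile κ, which is admissible. By Proposition 2 and global minimality, k_M = ρ_κ.

For each admissible κ′ ≠ κ, some model has concept ranks ρ_κ′, and ρ_κ′ ≠ ρ_κ. Since M is globally minimal, there is a concept D_κ′ with ρ_κ(D_κ′) < ρ_κ′(D_κ′). Let Γ contain one such concept for each κ′. All of them are non-empty in M, so M is T-complete for K[Γ].

Let M′ be a model with k_M′ ≤ k_M on 𝒯(K[Γ],Q). By (∗) it has an admissible profile κ′. If κ′ ≠ κ, then k_M′(D_κ′) ≥ ρ_κ′(D_κ′) > k_M(D_κ′), a contradiction. So κ′ = κ, and k_M′ ≥ ρ_κ = k_M. Thus M is a T-minimal model of K[Γ] that falsifies Q. ∎

*Proof of Corollary 1.* Let (K,Q) be inhabited. By Theorem 1, Q is robust exactly when it holds in all globally minimal models of K. Suppose that it does, and let K′ be an equivalent EL⁺⊥T KB. Then K′ has the same globally minimal models, so K′ ⊨_Tmin Q by Theorem 1 applied to K′. Hence Q is invariant. The converse is immediate.

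For general K, the pair (K⁺,Q) is inhabited. Up to the interpretation of the fresh individuals, the models of K⁺ are the T-complete models of K. The set Θ and the theories O_κ are unchanged. So condition (b) of Theorem 1 is the same for K and K⁺. ∎

*Proof of Corollary 2.* Let κ′ ≤ κ. A model of O_κ satisfies the inclusions added to O_κ′ for the profile. In that model, each **T**(C)^κ′ is contained in **T**(C)^κ. Passing from κ to κ′ therefore shrinks the left-hand sides of the TBox and leaves its right-hand sides unchanged. So every model of O_κ is a model of O_κ′, and ρ_κ′ ≤ ρ_κ.

It follows that an undominated admissible profile is pointwise minimal among admissible profiles. By (∗), the model in Theorem 1(b) is then T-minimal for K. Thus a query that is not robust is not T-minimally entailed. ∎

## Appendix B. Proof of Theorem 2: Upper Bounds

### B.1 Removing role chains

Let O be a classical TBox and RBox in the language of EL⁺⊥T. The standard normalization (Baader et al. 2005) gives, in polynomial time, a conservative extension whose concept inclusions have the forms

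A ⊓ A′ ⊑ A″,  A ⊑ ∃R.A′,  ∃R.A ⊑ A″.

Here A and A′ are names or ⊤, and A″ is a name or ⊥.

Let the languages L_S be the least sets of words over role names such that S ∈ L_S, L_R ⊆ L_S for each R ⊑ S, and L_{R₁}L_{R₂} ⊆ L_S for each R₁∘R₂ ⊑ S. For a regular RBox, a finite automaton for each L_S can be built in exponential time (Horrocks et al. 2006). We may assume it has no ε-transitions.

Drop the RBox, and replace each inclusion ∃S.A ⊑ A″ by the following ones, with fresh names V_q for the states of the automaton for L_S:

- A ⊑ V_q for each final state q;
- ∃R.V_q′ ⊑ V_q for each transition (q,R,q′);
- V_{q₀} ⊑ A″ for the initial state q₀.

Call the resulting TBox O°. A concept without the new names is satisfiable with respect to O if and only if it is satisfiable with respect to O°.

For one direction, take a model of the normalized O. Interpret V_q as the set of elements from which some path, labelled by a word accepted from q, leads to an instance of A. This gives a model of O°.

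For the other, take a model of O° and enlarge each role S to the pairs joined by a path labelled in L_S. The RBox now holds, the replaced inclusions hold because of the automata, and the extensions of concepts can only grow.

The size of O° is polynomial for an empty RBox and at most exponential for a regular one.

### B.2 Types

Let cl(C) be the set of all A, among ⊤, ⊥ and the concept names of O°, such that O° ⊨ C ⊑ A. It is computable in time polynomial in O° and C. Reading sets as conjunctions, define the *type* τ(D) by

- τ(D) = cl(D) if D is a name, ⊤ or ⊥;
- τ(D₁ ⊓ D₂) = cl(τ(D₁) ⊓ τ(D₂));
- τ(∃R.D) = cl(∃R.τ(D)).

**Lemma 2.** D is satisfiable with respect to O° if and only if ⊥ ∉ τ(D).

*Proof.* By induction, O° ⊨ D ⊑ τ(D), which gives one direction.

For the other, let J have as elements the sets σ with cl(σ) = σ and ⊥ ∉ σ. A name of O° holds at σ if it belongs to σ, and other names hold everywhere. Put (σ,σ′) in R if cl(∃R.σ′) ⊆ σ.

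Inclusions A ⊓ A′ ⊑ A″ and ∃R.A ⊑ A″ hold by construction. If A ⊑ ∃R.A′ is in O° and A ∈ σ, then cl(A′) does not contain ⊥ and is an R-successor of σ. So J is a model of O°.

By induction on D, every element σ ⊇ τ(D) is an instance of D. For D = ∃R.D′, the required successor is τ(D′). If ⊥ ∉ τ(D), we can take σ = τ(D). ∎

### B.3 The algorithms

There are (n+2)ⁿ profiles. Proposition 1 tells us which of them belong to a model, and which to a model falsifying Q. By Lemma 1, a concept in Θ is satisfiable exactly when the profile of some model is finite on it. So the admissible profiles can be listed in exponential time, in all of SROELᴿT.

(a) For admissible κ and κ′, let τ and τ′ be the type functions of O_κ° and O_κ′°. We compute the set of all pairs (τ(D), τ′(D)).

Start with the pairs of ⊤, ⊥ and the concept names in K and Q. Close under the operations for ⊓ and ∃R, where R ranges over the roles of K and Q and one further role. This suffices because any other available concept name has the type of ⊤, and all other roles behave alike.

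The number of pairs, and the time taken, are exponential in the size of the two TBoxes. By Lemma 2, ρ_κ(D) is the least i with ⊥ ∉ τ(D ⊓ B_i), which is determined by τ(D). The same holds for κ′. We can therefore decide domination, and with it condition (b) of Theorem 1. The size bounds of B.1 give ExpTime and 2ExpTime.

(b) By Lemma 1 and (∗), the T-minimal models are the models whose profile is pointwise minimal among the admissible ones. So ⊨_Tmin is decidable, and failure of robustness can be detected by enumerating the sets Γ.

For invariance we also need to enumerate the KBs equivalent to K. By Lemma 1, two KBs with n typicality concepts in total are equivalent exactly when they agree on interpretations with ranks at most n. With a unary predicate for each rank, this is the validity of a first-order sentence, so it is recursively enumerable.

(c) The set Θ ranges over finitely many possibilities, and domination depends only on Θ, the TBox and the RBox. It is thus a fixed finite table, although our proof does not compute that table for non-regular RBoxes. Given the table, condition (b) of Theorem 1 takes constantly many classical tests. ∎

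## Appendix C. Proofs of Theorems 3 and 4: Lower Bounds

### C.1 Comparing two theories within one KB

A *test pair* consists of two classical theories and a set 𝒳 of concept names, such that:

- O_gen has inclusions C ⊑ X, with X ∈ 𝒳, and inclusions C ⊑ ⊥;
- O_chk has role inclusions, role chains and inclusions C ⊑ ⊥, and uses no name from 𝒳;
- all left-hand sides C are built from concept names by ⊓ and ∃.

By the last condition, a model of either theory remains one when we add elements that take part in none of its concept names and roles.

The pair is *safe* if every model of O_chk can be made a model of O_gen by reinterpreting the names in 𝒳. A *separator* is an EL⊥ concept, over the symbols of the pair other than 𝒳, that is satisfiable with respect to O_chk but not O_gen.

Take fresh concept names P, H, Z, N, F, fresh roles s, t, and individuals b, c. Let K consist of O_chk, the assertions H(b) and **T**(Z)(c), and the following inclusions:

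(1) H ⊑ P,  Z ⊓ P ⊑ ⊥,  **T**(⊤) ⊓ H ⊑ ⊥;

(2) ⊤ ⊑ ∃s.**T**(P);

(3) N ⊑ ∃t.(F ⊓ **T**(H)),  F ⊓ **T**(P) ⊑ ⊥;

(4) **T**(⊤) ⊓ Z ⊑ N,  and X ⊑ N for each X ∈ 𝒳;

(5) ∃s.(P ⊓ **T**(⊤)) ⊓ C ⊑ D, for each C ⊑ D in O_gen.

Let Q be (**T**(Z) ⊓ **T**(⊤))(c). Then Θ(K,Q) = {⊤, P, H, Z}. These concepts are non-empty in every model, so (K,Q) is inhabited.

In every model, k(P) ≤ k(H) and k(H) ≥ 1 by (1), and Q holds exactly when k(Z) = 0. We need two more facts.

(F1) If k(P) = 0, then O_gen holds, by (2) and (5). If k(P) > 0, then the inclusions (5) hold vacuously.

(F2) If k(P) = k(H), then N and all names in 𝒳 are empty, and k(Z) > 0. Indeed, every typical H is then a typical P, so N is empty by (3). The rest follows from (4).

**Lemma 3.**

(a) K ⊨_Tmin Q.

(b) If W is a separator, then K[{W}] ⊭_Tmin Q.

(c) Let K′ be any SROELᴿT KB equivalent to K, and let M be a T-minimal model of K′ falsifying Q. Then k_M(P) = k_M(H), and no reinterpretation of 𝒳 makes M a model of O_gen.

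*Proof.* (a) Take three elements: g of rank 0 in P, c of rank 0 in Z, and b of rank 1 in P, H and F. Put all three in N, and give each an s-edge to g and a t-edge to b. Leave all other symbols empty. This is a model of K, and its ranks (0,0,1,0) on (⊤,P,H,Z) are the least possible. So every T-minimal model has k(Z) = 0.

(b) Take a model of O_chk in which W is non-empty. Make the names in 𝒳 and the fresh symbols empty, and give all elements rank 0. Add b, of rank 1, in P and H. Add c, of rank 1, in Z. Give every element an s-edge to b.

This is a T-complete model of K[{W}] falsifying Q, with ranks (0,0,1,1,1) on (⊤,W,P,H,Z). Consider a model whose ranks on these concepts are no larger. It has k(H) = 1. It contains an instance of W, so it violates O_gen, and (F1) gives k(P) = 1. Then (F2) gives k(Z) = 1. The ranks are therefore the same, and our model is T-minimal.

(c) Let p = k_M(P) and h = k_M(H), and suppose that the conclusion fails. There are two cases.

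- If p < h, let p′ = p and leave 𝒳 unchanged.
- If p = h, let p′ = 0 and reinterpret 𝒳 so that O_gen holds. By (F2), this only enlarges extensions.

In both cases p′ < h. Obtain M′ by the following further changes:

- add an element g of rank p′ in P;
- add an element f of rank h in P, H and F;
- put every element in N, and give it an s-edge to g and a t-edge to f;
- lower the rank of c to 0.

By (1), c belongs to neither P nor H. Hence k_M′(P) = p′ and k_M′(H) = h, and (1) still holds. The elements g and f witness (2) and the first inclusion of (3). The typical P's of M′ are g and, if p < h, the typical P's of M. None of them is in F, so the second inclusion of (3) holds. The inclusions (4), O_chk and the ABox clearly hold.

If p′ > 0, then (5) is vacuous. If p′ = 0, then O_gen holds: by construction when p = h, and by (F1) for M otherwise. So M′ is a model of K, and therefore of K′.

In passing from M to M′ we have kept the individuals, only enlarged concept names and roles, and raised no rank. Every SROEL(⊓,×) concept thus has rank in M′ at most its rank in M. In particular, M′ is T-complete for K′.

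Finally, Z ∈ 𝒯(K′,Q) because **T**(Z) occurs in Q, and the rank of Z has dropped to 0. This contradicts the minimality of M. ∎

By Lemma 3(c), a safe pair makes Q invariant, even over all of SROELᴿT. By Lemma 3(b), a separator makes Q not robust, already for EL⊥ tautologies. To prove Theorem 3, it remains to construct pairs that are safe on positive instances and have a separator on negative ones.

### C.2 Proof of Theorem 3(c)

It is Π⁰₁-hard to decide whether a context-free grammar in Chomsky normal form generates all non-empty words over its terminal alphabet Σ (Hopcroft and Ullman 1979). Use the terminals and nonterminals as roles, with S the start symbol. Let 𝒳 = {X}, and define:

- O_gen: ∃r.End ⊑ X and ∃r.X ⊑ X for each r ∈ Σ, and Root ⊓ X ⊑ ⊥;
- O_chk: r ⊑ V for each production V → r, V₁∘V₂ ⊑ V for each production V → V₁V₂, and Root ⊓ ∃S.End ⊑ ⊥.

Suppose that the grammar generates Σ⁺. In a model of O_chk, let X consist of the elements from which a non-empty Σ-path leads to End. All of them satisfy ∃S.End, so none is in Root. Hence O_gen holds, and the pair is safe.

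Suppose instead that a word r₁…r_m, with m ≥ 1, is not generated. The concept

W = Root ⊓ ∃r₁.⋯∃r_m.End

is unsatisfiable with respect to O_gen. Take the path 0,…,m labelled by this word, with Root = {0} and End = {m}. Let each nonterminal V consist of the pairs (i,j) such that V derives r_{i+1}…r_j. This is a model of O_chk in which W is non-empty, so W is a separator. ∎

### C.3 Proof of Theorem 3(a) and (b)

Alternating polynomial space equals ExpTime, and alternating exponential space equals 2ExpTime (Chandra et al. 1981). Both classes are closed under complement, so we reduce from non-acceptance.

Fix a one-tape machine with existential, universal, accepting and rejecting states. Each non-halting configuration has two successors, numbered 0 and 1. On an input u of length l ≥ 1, the machine stays within l+m cells. For (a), m ≥ 1 is polynomial in l. For (b), m = 2^e with e polynomial in l.

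The *letters* are the tape symbols, the head letters (q,a), and #. Each letter is also used as a concept name. A configuration is written as a word of length ν = l+m+1 whose only # is its last letter.

There are functions f₀ and f₁ such that the i-th letter of the d-th successor is f_d(x,y,z), where x, y, z are the letters at positions i−1, i, i+1. Position 0 is read as #, and f_d(x,#,z) = # for all x and z.

**The generating theory.** Let 𝒳 consist of names X_{d,q} and Y_d. For d, d′ ∈ {0,1}, states q and tape symbols a, the theory O_gen contains:

- G_d ⊓ # ⊑ X_{d,q}, for accepting q;
- G_d ⊓ # ⊓ ∃r.Y_d′ ⊑ X_{d,q}, for existential q;
- G_d ⊓ # ⊓ ∃r.Y₀ ⊓ ∃r.Y₁ ⊑ X_{d,q}, for universal q;
- G_d ⊓ a ⊓ ∃r.X_{d,q} ⊑ X_{d,q};
- G_d ⊓ (q,a) ⊓ ∃r.X_{d,q} ⊑ Y_d;
- G_d ⊓ a ⊓ ∃r.Y_d ⊑ Y_d;
- Root ⊓ # ⊓ ∃r.Y₀ ⊑ ⊥.

A *block* with tag d is an r-path whose nodes each carry G_d and one letter. Its last letter is #, exactly one letter is a head letter (q,a), and the others are tape symbols.

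A *block tree* is a finite tree whose root carries Root and # and is followed by one block with tag 0. A block with state q is followed by no block if q is accepting, by one block if q is existential, and by two blocks with tags 0 and 1 if q is universal. Rejecting states do not occur.

In any interpretation, give 𝒳 the least extensions satisfying the first six kinds of inclusion. Induction on derivations shows that the last inclusion then fails exactly when some block tree maps homomorphically into the interpretation. Larger extensions cannot repair this failure. We have shown:

(†) An interpretation can be made a model of O_gen by reinterpreting 𝒳 if and only if no block tree maps homomorphically into it.

**The checking theory.** Write ∃rⁱ for i nested restrictions, and ∃r^{≤m} for reachability in between 1 and m steps. With λ, x, y, z ranging over letters, O_chk contains:

(6) Root ⊓ ∃rⁱ.λ ⊑ ⊥, if 1 ≤ i ≤ l and λ is not the i-th letter of the initial configuration;

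(7) Root ⊓ ∃rˡ.∃r^{≤m}.λ ⊑ ⊥, if λ is not the blank;

(8) Root ⊓ ∃r^{l+1}.∃rᵐ.λ ⊑ ⊥, if λ ≠ #;

(9) x ⊓ ∃r.(y ⊓ ∃r.(z ⊓ ∃rˡ.∃rᵐ.(G_d ⊓ λ))) ⊑ ⊥, if λ ≠ f_d(x,y,z);

(10) G₀ ⊓ G₁ ⊑ ⊥.

For (a), we write out ∃rᵐ and read each instance of (7) as m inclusions. For (b), let R₀ = U₀ = r and add, for i < e, the axioms

R_i∘R_i ⊑ R_{i+1},  U_i ⊑ U_{i+1},  U_i∘U_i ⊑ U_{i+1}.

We then read ∃rᵐ as ∃R_e and ∃r^{≤m} as ∃U_e. This RBox is regular. On a block tree we give the new roles their least extensions, which have the intended meaning. In both cases the construction takes polynomial time.

**Lemma 4.** A block tree satisfies O_chk if and only if its blocks form an accepting computation tree on u.

*Proof.* An accepting computation tree satisfies (6)–(10) by the choice of f₀ and f₁.

Conversely, by (6)–(8), the first block agrees with the initial configuration at each of its positions up to ν. Both words end at their first #, so they are equal.

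Now suppose that a block is a configuration and is followed by a block with tag d. In (9), the letter λ lies exactly ν steps below y. So the following block agrees with the d-th successor at each of its positions up to ν. Again both words end at their first #, so they are equal.

By induction all blocks are the correct configurations. The branching conditions on block trees make the computation accepting. ∎

If the machine accepts u, take the block tree of an accepting computation. Let W describe it: at each node, conjoin the node's labels with one restriction ∃r for each child. By Lemma 4, W is satisfiable with respect to O_chk. By (†), it is unsatisfiable with respect to O_gen. So W is a separator.

If the machine does not accept u, no block tree maps into a model of O_chk. Such a homomorphism would preserve the roles R_i and U_i and the left-hand sides of (6)–(10), so the tree itself would satisfy O_chk, against Lemma 4. By (†), the pair is safe. ∎

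### C.4 Proof of Theorem 4

For the upper bound, the closure in B.3 ends after exponentially many rounds. Each pair of types is therefore realized by a concept of at most doubly exponential size. The set Γ in the proof of Theorem 1 needs one such concept for each admissible profile, and there are at most exponentially many profiles.

For the lower bound, take a machine that, on input 1ʲ, uses a binary counter to make at least 2ʲ universal steps on every branch and then accepts. It runs in polynomial space, and its accepting computation tree has at least 2^(2^j) leaves. Let K_j be the EL⊥T KB given by C.1 and C.3 for this input. A separator exists, so Q is not robust.

Suppose that M is a T-minimal model of K_j[Γ] falsifying Q, with Γ a finite set of EL⊥ concepts. By Lemma 3(c), k_M(P) = k_M(H).

For each D ∈ 𝒯(K_j[Γ],Q), take its syntax tree, which has a root and one node for each existential restriction. Map this tree into M, sending the root to a typical D and the other nodes to witnesses of the restrictions. Give each node the concept names and the rank of its image.

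Let M₁ be the disjoint union of these trees. Interpret b and c as the roots for H and Z, and give every node an s-edge to the root for P. The ranks of ⊤, P, H and Z are the same as in M.

Then M₁ is a model of K_j:

- (1), (3) and (4) are inherited from M, where N is empty;
- (2) and the ABox hold by construction;
- (5) is vacuous;
- O_chk holds because, on its symbols, M₁ maps homomorphically into M.

No concept of 𝒯(K_j[Γ],Q) has a larger rank in M₁ than in M. So M₁ is also T-minimal, and it falsifies Q. By Lemma 3(c) and (†), some block tree maps into M₁. This tree satisfies O_chk, so by Lemma 4 it is the accepting computation.

The map is injective, because the r-edges of M₁ form a forest. Nodes of different depths have images of different depths. Distinct nodes of equal depth lie at or below two siblings with different tags, and by (10) these siblings have distinct images.

The image is connected, so one of the syntax trees has more than 2^(2^j) nodes. The corresponding concept of Γ has at least 2^(2^j) existential restrictions. ∎
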